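# Myopic sensing-estimation with quality feedback: Short proofs for the coordinated and decentralized schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) tracks a scalar Gaussian process using sensor nodes (SNs) that pay to sense and to transmit over collision channels. For SNs of equal accuracy, Michelusi and Mitra determined the *myopic policy* (MP) in closed form under a *coordinated* scheme. They also characterized it under a *decentralized* scheme in the large network limit. This paper gives short, self-contained proofs of both theorems in their original setting, with positive cost parameters and finite ambient SNR. For the coordinated scheme, the weight that the FC assigns to a measurement is left free. Completing squares then yields the measurement SNR, and the monotonicity of the optimal weight yields all the activation thresholds. The decentralized theorem follows from a comparison with a single SN and first-order optimality. It is also proved that, above the activation threshold, the decentralized optimality equations have exactly one solution, for any number of channels.

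## I. Introduction

In a wireless sensor network, each measurement lowers the estimation error at the fusion center (FC), but uses energy and channel resources. The FC must therefore decide how many sensor nodes (SNs) should report and how accurately they should sense. Michelusi and Mitra formulated this problem in [1] and studied its *myopic policy* (MP), which minimizes the cost of the current slot, in [2].

Their main result [2, Theorem 1] gives the MP in closed form when the FC schedules SNs of equal accuracy. The number of active SNs is a staircase function of the prior variance, with explicit thresholds. Its counterpart for random access in a large network [2, Theorem 3] gives the activation threshold, necessary optimality conditions, and bounds on the optimizer. The only proofs known to us are the original ones [2, Appendices A, F and G].

In this paper, we prove both theorems in full from two observations. First, the coordinated problem becomes easier if the estimator is *not* optimized in advance. If $w_t$ is the best weight for each of $t$ measurements, then the gain from one more SN is proportional to $w_tw_{t+1}$, which is visibly monotone in both $t$ and the prior variance. Second, $r$ packets reduce the error by at most $r$ times as much as one packet. This reduces the decentralized activation decision to the coordinated one. In a separate argument, we show that the necessary conditions of [2, Theorem 3] are also sufficient, which [2] obtains only for one channel.

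Joint optimization of a linear estimator and of the measurement effort is classical in experimental design. It goes back at least to Elfving [3], and was used for Bayesian designs in [4] and for sensor scheduling in [5]. Minimizing over an integer through successive differences is marginal analysis [6], which is also used in [2]. The myopic precision for one signal, with no ambient noise or transmission cost, appears in [7, Lemma 1]. Threshold policies for a related non-myopic problem are studied in [8]. Our uniqueness proof uses the standard monotone likelihood ratio argument [9]. Our contribution is the application of these tools to the theorems of [2]. No result from the cited works is assumed in the proofs.

Sec. II defines the two optimization problems. Secs. III and IV state and discuss the results for the coordinated and decentralized schemes, and Sec. V concludes. All proofs are in the Appendices.

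## II. System Model

We use the *best-$\gamma$* scenario of [2], in which all SNs have the same accuracy. Both theorems are stated there for this scenario. Since the MP concerns one slot, we omit the slot index. Table I relates our notation to that of [2].

**Table I. Notation**

| Symbol | Meaning | In [2] |
|---|---|---|
| $V$ | prior variance | $V_k$ |
| $a$ | ambient SNR | $S_A$ |
| $S$ | measurement SNR | $S_M$ |
| $B$ | number of channels | $B$ |
| $\lambda$, $\theta$ | Lagrange multiplier, normalized sensing cost | $\lambda$, $\theta$ |
| $c$ | square root of the price of measurement SNR | $\sqrt{\lambda\theta}$ |
| $v_t$ | activation thresholds | $v_{\rm th}(\lambda,t)$ |

Throughout, $B\ge1$ and $a,\lambda,\theta\in(0,\infty)$, as the formulas of [2] implicitly require. The model has $V\le1$, but we allow any $V>0$.

### A. Sensing and estimation

The FC has a Gaussian prior on $X$ with variance $V$. An active SN observes $X$ in independent Gaussian noise of variance $1/a+1/S$, where $S\ge0$ is a design variable, and $S=0$ gives no information. Its weighted cost is $\lambda(1+\theta S)=\lambda+c^2S$. If $r$ such measurements reach the FC, the minimum mean squared error (MSE) is

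$$
u_r\triangleq\frac{V}{1+rsV},\qquad\text{where } s\triangleq\frac{aS}{a+S}. \tag{1}
$$

### B. Optimization problems

*1) Coordinated scheme:* The FC assigns $t$ SNs to distinct channels. The MP $(t^{(MP)},S^{(MP)})$ minimizes

$$
F(t,S)\triangleq u_t+t(\lambda+c^2S),\qquad t\in\{0,\dots,B\},\ S\ge0. \tag{2}
$$

A common value of $S$ entails no loss. Since $s$ is concave in $S$, averaging unequal values preserves the sensing cost and does not lower the total SNR.

*2) Decentralized scheme:* The SNs activate at random, with a mean of $\zeta$ transmissions per channel. In the large network limit, each channel independently delivers a packet with probability $\rho\triangleq\zeta e^{-\zeta}$. The MP minimizes

$$
f(\zeta,S)\triangleq\mathbb E[u_R]+B\zeta(\lambda+c^2S),\qquad \zeta\ge0,\ S\ge0, \tag{3}
$$

where $R\sim\mathrm{Bin}(B,\rho)$.

If $t=0$ or $\zeta=0$, the network is idle and the cost is $V$, whatever the value of $S$.

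## III. Myopic Policy: Coordinated Scheme

Let $t^*\triangleq\big\lceil\sqrt{1/(\lambda a)+1/4}-3/2\big\rceil$. An integer $t\ge0$ satisfies $t\le t^*$ exactly when $t+1/2<\sqrt{1/(\lambda a)+1/4}$, that is, when $\lambda at(t+1)<1$. For $0\le t\le t^*$, define

$$
v_t\triangleq\frac{c+\lambda\left(t+\frac12\right)+\sqrt{\lambda}\sqrt{c(2t+1)+ac^2t(t+1)+\frac\lambda4+\frac1a}}{1-\lambda at(t+1)}. \tag{4}
$$

Set $v_{-1}\triangleq0$, and $v_t\triangleq\infty$ for $t>t^*$. The next statement is [2, Theorem 1], written for all $\lambda>0$.

**Theorem 1.** *The thresholds satisfy $c<v_0<\dots<v_{t^*}$, and the minimizers of (2) are as follows.*

*i) If $V>v_{t^*}$, then $t^{(MP)}=\min\{t^*+1,B\}$.*

*ii) If $V=v_j$ with $0\le j\le t^*$, the optimal values of $t$ are $\min\{j,B\}$ and $\min\{j+1,B\}$. Any randomization between them is optimal.*

*iii) If $v_{j-1}<V<v_j$ with $0\le j\le t^*$, then $t^{(MP)}=\min\{j,B\}$.*

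*iv) If $t^{(MP)}=0$, the value of $S$ is immaterial. Otherwise, its unique optimal value is*

$$
S^{(MP)}=\left(\frac1c-\frac1V\right)\frac{aV}{1+t^{(MP)}aV}. \tag{5}
$$

*Moreover, $v_0\le1$ if and only if $\lambda\le\lambda_{\rm th}\triangleq\big(\sqrt{1+1/a}+\sqrt\theta\big)^{-2}$.*

*Proof:* In Appendix A. ∎

The proof rests on one quantity. For $V>c$, the FC optimally gives each of $t$ measurements the weight

$$
w_t\triangleq\frac{V-c}{tV+1/a}=\frac{1-c/V}{t+1/(aV)}, \tag{6}
$$

and we use the same formula to define $w_0$. Each active SN should sense with SNR $w_t/c$, and one more SN lowers the cost exactly when $w_tw_{t+1}>\lambda a$. This also explains $t^*$. The $t$ weights sum to less than one, so an additional SN can help only if $\lambda at(t+1)<1$.

The proof in [2] works with the expanded quadratic inequality in $V$. It requires convexity in $S$, a second difference in $t$, the exclusion of a spurious branch of solutions, and the ordering of the thresholds, which is asserted there without proof. It then obtains $\lambda_{\rm th}$ in four cases. Here, a completed square replaces convexity, the last expression in (6) replaces the next three steps, and $\lambda_{\rm th}$ follows by setting $V=1$.

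## IV. Myopic Policy: Decentralized Scheme

For $0<\zeta<1$ and $S>0$, define

$$
h\triangleq-\frac{a^2}{(a+S)^2}\,\mathbb E[Ru_R^2]+c^2B\zeta, \tag{7}
$$

$$
g\triangleq\mathbb E\left[u_R\frac{R-B\rho}{\rho(1-\rho)}\right]+\frac{Be^\zeta}{1-\zeta}(\lambda+c^2S). \tag{8}
$$

For $V>v_0$, let $b\triangleq a(V^2-c^2)-\lambda(1+aV)$ and

$$
S_\pm\triangleq\frac{b\pm\sqrt{(b+2ac^2)^2-4a^2c^2V^2}}{2c^2(1+aV)}. \tag{9}
$$

The next statement is [2, Theorem 3], again for all $\lambda>0$. Its bounds on $S$ are the quantities $S^{\min}_{M,\rm th}$ and $S^{\max}_{M,\rm th}$ of [2].

**Theorem 2.** *i) If $V\le v_0$, the minimizers of (3) are exactly the points with $\zeta=0$. Thus the MP is the idle action $(0,0)$.*

*ii) If $V>v_0$, then (3) has a minimizer. Every minimizer solves $h=g=0$ and satisfies*

$$
0<\zeta<\min\left\{1,\,2\ln\frac Vc\right\},\qquad
0<S_-<S<\min\left\{S_+,\,a\left(\frac Vc-1\right)\right\}. \tag{10}
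$$

*Proof:* In Appendix B. ∎

Both schemes therefore start to transmit at the same threshold $v_0$, for every $B$. The authors of [2] interpret this by noting that, at low load, it is unlikely that several channels are in use. Their proof, however, passes from the slope of $f$ at $\zeta=0$ to a global conclusion by showing that $g$ is monotone, through an induction on $B$. It then computes the threshold again. Inequality (15) below gives the global conclusion directly and lets us reuse the coordinated threshold.

The following result goes beyond [2]. It is not needed for either theorem.

**Proposition 1.** *If $V>v_0$, then for every $B\ge1$ the system $h=g=0$ has exactly one solution in $(0,1)\times(0,\infty)$. This solution is the unique global minimizer of (3). On this domain, $h$ is strictly increasing in $S$, and $g$ is strictly increasing in $\zeta$.*

*Proof:* In Appendix C. ∎

The two monotonicity properties are the ones used by the bisection steps of [2, Algorithm 1]. Whenever that algorithm converges to a solution of $h=g=0$ in this domain, its limit is globally optimal.

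## V. Conclusions

For SNs of equal accuracy, we have derived the coordinated MP of [2] by treating the estimator weight as a decision variable. The decentralized theorem for large networks then follows from a comparison with one SN. We have also shown that, above the activation threshold, its optimality equations determine the global optimum for any number of channels.

## Appendix A

*Proof of Theorem 1:* Let $t\ge1$ and $S>0$. The estimator that gives weight $w$ to each measurement and weight $1-tw$ to the prior mean has MSE

$$
V(1-tw)^2+tw^2\left(\frac1a+\frac1S\right).
$$

This quadratic in $w$ has minimum $u_t$, attained at $w=su_t>0$. Adding $t(\lambda+c^2S)$ and using $w^2/S+c^2S=2cw+(w-cS)^2/S$, we obtain

$$
F(t,S)=V+\lambda t+t\min_{w\ge0}\left[\Big(tV+\frac1a\Big)w^2-2(V-c)w+\frac{(w-cS)^2}{S}\right]. \tag{11}
$$

Also, $F(t,0)=V+\lambda t$. If $V\le c$, the bracket is nonnegative, so only $t=0$ is optimal. This agrees with iii), since $v_0>c$ by (4).

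Now let $V>c$. The sum of the first two terms in the bracket is minimized only at $w=w_t$, where it equals $-(V-c)w_t<0$. The last term is nonnegative and vanishes only at $S=w/c$. Hence $S=w_t/c$ is the unique minimizer of $F(t,\cdot)$, which is iv). The minimum is

$$
F_t\triangleq V+\lambda t-\frac{t(V-c)^2}{tV+1/a},
$$

and this formula also holds for $t=0$. Subtracting consecutive values gives

$$
F_{t+1}-F_t=\lambda-\frac{w_tw_{t+1}}{a}. \tag{12}
$$

By the last expression in (6), as $V$ runs over $(c,\infty)$, the product $w_tw_{t+1}$ increases strictly and continuously from $0$ to $1/(t(t+1))$, read as $\infty$ for $t=0$. It therefore crosses the level $\lambda a$ once if $t\le t^*$, and stays below it otherwise. The product also decreases strictly in $t$, so the crossing points increase strictly in $t$.

To locate them, clear denominators: $w_tw_{t+1}-\lambda a$ has the sign of

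$$
[1-\lambda at(t+1)]V^2-2\left[c+\lambda\left(t+\tfrac12\right)\right]V+c^2-\frac\lambda a. \tag{13}
$$

For $t\le t^*$ the leading coefficient is positive, so the upward crossing is the larger root. By the quadratic formula, this root is (4).

Consequently, for every $t\ge0$,

$$
F_{t+1}-F_t\ \text{ has the sign of }\ v_t-V. \tag{14}
$$

Let $j$ be the first index with $v_j\ge V$. Then $F_t$ decreases strictly up to $t=j$ and increases strictly afterwards, except that $F_{j+1}=F_j$ if $v_j=V$. Restricting to $t\le B$ gives i)–iii).

Finally, evaluating (13) at $t=0$ and $V=1$ shows that $v_0\le1$ exactly when $c<1$ and $(1-c)^2\ge\lambda(1+1/a)$. This says $1-\sqrt{\lambda\theta}\ge\sqrt{\lambda(1+1/a)}$, that is, $\lambda\le\lambda_{\rm th}$. ∎

## Appendix B

*Proof of Theorem 2:* Let

$$
D(S)\triangleq F(1,S)-V=\lambda+c^2S-(V-u_1)
$$

be the net cost of one scheduled SN. By (11) for $V\le c$, and by (14) with $t=0$ for $V>c$, the function $D$ takes a negative value if and only if $V>v_0$.

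For every integer $r\ge0$, we have $V-u_r=rsV^2/(1+rsV)\le r(V-u_1)$. Since $\mathbb E[R]=B\rho$, and $\rho<\zeta$ when $\zeta>0$, it follows that

$$
f(\zeta,S)-V>B\rho\,D(S)\qquad\text{for all }\zeta>0,\ S\ge0. \tag{15}
$$

This proves i).

Let $V>v_0$. As $\zeta\to0$, we have $\mathbb P(R=1)=B\zeta+O(\zeta^2)$ and $\mathbb P(R\ge2)=O(\zeta^2)$. Thus $f(\zeta,S)-V=B\zeta D(S)+O(\zeta^2)$, and so $\inf f<V$.

By (3) and (15), every point with $f<V$ satisfies $0<\zeta<V/(B\lambda)$ and $D(S)<0$. Now

$$
[a+(1+aV)S]\,D(S)=c^2(1+aV)S^2-bS+\lambda a.
$$

This quadratic is positive at $0$ and negative at some $S>0$, so it has two positive roots. They are $S_\pm$, because

$$
b^2-4\lambda ac^2(1+aV)=(b+2ac^2)^2-4a^2c^2V^2.
$$

The set $\{f<V\}$ is therefore nonempty and bounded, so the continuous function $f$ attains its minimum. Every minimizer has $\zeta>0$ and $0<S_-<S<S_+$. In particular, both partial derivatives vanish there.

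The first of these conditions reads

$$
0=\partial_\zeta f=(1-\zeta)e^{-\zeta}\,\partial_\rho\mathbb E[u_R]+B(\lambda+c^2S). \tag{16}
$$

Since $u_r$ decreases in $r$ and $R$ increases stochastically with $\rho$, we have $\partial_\rho\mathbb E[u_R]\le0$. Hence (16) forces $\zeta<1$. Differentiating the binomial probabilities shows that $\partial_\rho\mathbb E[u_R]$ is the expectation in (8), so (16) is equivalent to $g=0$.

The second condition is $0=\partial_Sf=h$. With $u_R\le V$ and $\mathbb E[R]=B\zeta e^{-\zeta}$, it gives

$$
e^{\zeta/2}\left(1+\frac Sa\right)\le\frac Vc.
$$

Both factors on the left exceed $1$, so each is less than $V/c$. These are the two remaining bounds in (10). ∎

## Appendix C

*Proof of Proposition 1:* Let $N\sim\mathrm{Bin}(B-1,\rho)$. The binomial probabilities and the identity $u_r-u_{r+1}=su_ru_{r+1}$ give

$$
\mathbb E[Ru_R^2]=B\rho\,\mathbb E[u_{N+1}^2],\qquad
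\partial_\rho\mathbb E[u_R]=B\,\mathbb E[u_{N+1}-u_N]=-Bs\,\mathbb E[u_Nu_{N+1}].
$$

Therefore

$$
h=B\zeta(c^2-H),\qquad H\triangleq e^{-\zeta}\frac{a^2}{(a+S)^2}\,\mathbb E[u_{N+1}^2], \tag{17}
$$

$$
g=B\left[\frac{e^\zeta}{1-\zeta}(\lambda+c^2S)-s\,\mathbb E[u_Nu_{N+1}]\right]. \tag{18}
$$

On $(0,1)$, $\rho$ increases with $\zeta$, so both expectations are nonincreasing in $\zeta$. Each $u_r$ is also nonincreasing in $S$. Thus $H$ is strictly decreasing in each variable, and the monotonicity claims for $h$ and $g$ follow.

By Theorem 2, it remains to exclude two distinct solutions $(\zeta,S)$ and $(\tilde\zeta,\tilde S)$. Both have $H=c^2$, so we may label them with $\tilde\zeta>\zeta$ and $\tilde S<S$. Eliminating $e^{\zeta}$ between $H=c^2$ and $g=0$ shows that both satisfy

$$
(1-\zeta)Q=\frac{a}{a+S}\left(1+\frac1{\theta S}\right),\qquad
Q\triangleq\frac{\mathbb E[u_Nu_{N+1}]}{\mathbb E[u_{N+1}^2]}. \tag{19}
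$$

At the second solution, the right side is larger and $1-\zeta$ is smaller. Hence $\tilde Q>Q$, where a tilde marks values at that solution.

On the other hand, let $x\triangleq1/(sV)$, so that $u_r=1/(s(x+r))$. Then $Q=\sum_{r=0}^{B-1}p_r\varphi_r$, where

$$
\varphi_r\triangleq1+\frac1{x+r},\qquad
p_r\propto\binom{B-1}{r}\left(\frac{\rho}{1-\rho}\right)^r\frac1{(x+r+1)^2},\qquad \sum_rp_r=1.
$$

Since $\tilde\rho>\rho$ and $\tilde x>x$, the ratio $\tilde p_r/p_r$ is increasing in $r$. There is thus an index $m$ such that $\tilde p_r\le p_r$ for $r<m$ and $\tilde p_r\ge p_r$ for $r\ge m$. Moreover, $\tilde\varphi_r\le\varphi_r$, and $\varphi_r$ decreases in $r$. It follows that

$$
\tilde Q-Q\le\sum_r(\tilde p_r-p_r)\varphi_r=\sum_r(\tilde p_r-p_r)(\varphi_r-\varphi_m)\le0,
$$

a contradiction. ∎
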